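# Spectral Conditional Gradient Sliding: The Optimal Trade-off Between Gradients and Linear Minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations and linear minimization oracle (LMO) calls are needed, jointly, to minimize a convex function over an arbitrary compact convex set of diameter $D$. The curvature of the function is bounded by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. With $N$ gradients and $T$ LMO calls, conditional gradient sliding guarantees an error of order $\lambda_1D^2(N^{-2}+T^{-1})$. We prove that the optimal error of deterministic methods is of order
$$\lambda_{\min\{N,T\}}\,D^2\,(N^{-2}+T^{-1}).$$
This holds for every spectrum up to logarithmic factors in the two budgets, and for polynomially decaying spectra up to constants. If the trace is at most $\tau$, as in least squares and logistic regression with bounded data, the optimal error is $\Theta\big(\tau D^2(N^{-3}+(NT)^{-1}+T^{-2})\big)$. Hence the LMO rate itself can be accelerated to $1/T^2$ on every constraint set, but the two oracle counts can no longer be optimal at the same time. The whole trade-off is attained by *spectral conditional gradient sliding* (SpCGS), which needs no information about the matrix.

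## 1 Introduction

This paper concerns the oracle cost of solving
$$\min_{x\in P}\ f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable and $P$ is compact and convex. We write $x^*$ for a minimizer and $f^*=f(x^*)$. A first-order oracle (FOO) returns $f(x)$ and $\nabla f(x)$ at any $x\in\mathbb R^n$. The set $P$ is known through one of its points, a bound $D>0$ on its diameter, and a linear minimization oracle (LMO), which maps $c$ to a point of $\arg\min_{v\in P}\langle c,v\rangle$.

For $L$-smooth $f$ in high dimension, the best error attainable with $N$ FOO calls and $T$ LMO calls is of order
$$LD^2\left(\frac1{N^2}+\frac1T\right).\tag{2}$$
The constant $L$ describes the single most curved direction. In many applications, almost all other directions are much flatter.

**Related work:** The conditional gradient method (CG) of Frank and Wolfe (1956) attains (2) when $N=T$. The conditional gradient sliding method (CGS) of Lan and Zhou (2016) attains it for all budgets. Neither term can be improved on the class of $L$-smooth functions (Nemirovski and Yudin, 1983; Jaggi, 2013; Lan, 2013). Our starting point is the adaptive method AdCGS of Takahashi (2026). It combines CGS with the secant estimates of Li and Lan (2025), and its gradient bound involves the largest observed curvature in place of $L$.

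Faster LMO rates are known for special sets, such as polytopes (Lacoste-Julien and Jaggi, 2015) and strongly convex sets (Garber and Hazan, 2015; arXiv:2612.16902). Smoothness of the set does not help (Pokutta, 2026). For general sets in dimension $n$, Halbey et al. (2026) use $\tilde O(n^2)$ LMO calls and $\tilde O(n)$ FOO calls, even for nonsmooth $f$.

Spectral bounds on the number of *gradients* are classical for conjugate gradients (Axelsson and Lindskog, 1986). Liu et al. (2023) give adaptive methods and lower bounds of this kind for unconstrained quadratics, with extensions to functions with Lipschitz Hessians. Among localization methods, Rodomanov and Nesterov (2023) combine dimension-free and dimension-dependent rates, and Gladin (2026) lets the working dimension grow as needed.

**Limitations of Existing Methods:** A scalar curvature estimate cannot distinguish one steep direction from many. The dimension-free guarantees of CGS and AdCGS therefore keep the exponents in (2), and only the gradient count is accelerated. Moreover, Takahashi (2026) observes that adaptivity saves gradients at the price of more LMO calls, and reports between 1 and 50 such calls per gradient. The bound (2) does not say whether such a price is ever necessary, since CGS minimizes both counts at once. We therefore ask:

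> *Which pairs of oracle budgets suffice for a method that adapts to the curvature in every direction?*

**Contributions:** We answer this question with matching upper and lower bounds (Theorem 8).

- **Method:** SpCGS learns a metric from a matrix version of the secant estimate used in AdCGS. An exponent $\kappa\in[1,2]$ sets the balance between the two oracles. No smoothness information is required.
- **Key technical mechanism:** An approximate projection in the learned metric would have to resolve every steep direction again at each outer iteration. We construct a bounded barrier for the convex hull of the LMO answers. It never increases when the hull or the metric grows, so the steep directions are paid for once per stage.
- **Theory and convergence rates:** The constant $L$ in (2) is replaced by the eigenvalue of index about $\min\{N,T\}$. Nothing is assumed about the geometry of $P$ or about higher derivatives of $f$. We also prove a linear rate for strongly convex objectives.
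- **Lower bounds:** The resulting trade-off is optimal among deterministic methods, already for least squares.

For a curvature matrix of trace at most $\tau$ and $K=\tau D^2/\epsilon$, the guarantees for error $\epsilon$ are as follows, up to absolute constants.

| Method | FOO calls $N$ | LMO calls $T$ |
|---|---|---|
| CG | $K$ | $K$ |
| CGS | $K^{1/2}$ | $K$ |
| SpCGS, $\kappa=1$ | $K^{1/2}$ | $K^{1/2}$ |
| SpCGS, $1<\kappa<2$ | $K^{1/(1+\kappa)}$ | $K^{\kappa/(1+\kappa)}$ |
| SpCGS, $\kappa=2$ | $K^{1/3}$ | $K^{2/3}$ |

Every deterministic method needs $N=\Omega(K^{1/3})$, $T=\Omega(K^{1/2})$, and $NT=\Omega(K)$.

**Notation:** The norm $\|\cdot\|$ is Euclidean. For $A\succeq0$, let $\|u\|_A^2=u^\top Au$, and let $\lambda_j(A)$ be the $j$-th largest eigenvalue, with $\lambda_j(A)=0$ for $j>n$. Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Logarithms are natural. The *effective dimension* of $H\succeq0$ at scale $t>0$ is
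$$d_H(t)=\sum_{j:\,\lambda_j(H)>t}\log\frac{\lambda_j(H)}{t}.$$

## 2 Spectral Conditional Gradient Sliding for Convex Objective Functions

Fix an explicitly known closed convex set $X\supseteq P$, for example the ball of radius $D$ around the given feasible point. All FOO queries will lie in $X$.

**Matrix curvature estimates:** Define
$$h(x,y)=\frac{\nabla f(x)-\nabla f(y)}{\sqrt{2D_f(x,y)}}.$$
If $D_f(x,y)=0$, then $x$ minimizes $D_f(\cdot,y)$, so the two gradients agree, and we set $h(x,y)=0$. The estimate $L_k$ of AdCGS equals $\|h(x_{k-1},x_k)\|^2$ for $k\ge2$. We keep the direction of $h$ as well as its length. We call $H\succeq0$ a *curvature bound* for $f$ if
$$h(x,y)h(x,y)^\top\preceq H\qquad\text{for all }x,y\in X.\tag{3}$$

Condition (3) holds whenever $D_f(x,y)\le\frac12\|x-y\|_H^2$ on $\mathbb R^n$, and in particular when $\nabla^2f\preceq H$. Indeed, for every $u$,
$$0\le D_f(x-u,y)\le D_f(x,y)-\langle\nabla f(x)-\nabla f(y),u\rangle+\tfrac12\|u\|_H^2,$$
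and optimizing the scale of $u$ gives (3). For example, if $f(x)=\sum_i\varphi_i(\langle a_i,x\rangle)$ with $0\le\varphi_i''\le c_i$, then $H=\sum_ic_ia_ia_i^\top$ is a curvature bound.

**Accelerated outer framework:** The method runs in stages. A stage receives a point $x_0\in P$, a bound $\Delta>0$ on its error, an integer $N\ge1$, and a real number $T\ge N$. It tries to halve $\Delta$. Within a stage we translate coordinates so that $x_0=0$, and we set
$$\delta=\frac{\Delta}{8N},\qquad\theta=\frac{\Delta}{20T},\qquad\sigma=\frac{\Delta T}{20D^2},\qquad\rho^2=\frac{N\Delta}{4\sigma}.\tag{4}$$

The stage maintains an iterate $x$, a level $U$, a metric $M\succeq\sigma I$, a finite set $V\subset P$, and a list of cuts $(G_i,z_i)$. It queries the gradient at $y=(1-\frac1N)x+\frac1Nz$, where $z$ comes from
$$\min_{z\in X,\ S\succ0}\ \frac{\|z\|^2+\operatorname{tr}S}{2\rho^2}-\frac12\log\det S\quad\text{s.t.}\quad\langle G_i,z\rangle+\|G_i\|_S\le\langle G_i,z_i\rangle\ \text{ for all }i.\tag{5}$$
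This is a regularized form of the method of inscribed ellipsoids of Tarasov et al. (1988). Objectives and constraints of this type also occur in confidence-weighted learning (Crammer et al., 2008). The use of a level together with extrapolation follows accelerated bundle-level methods (Lan, 2015).

**Projection-free inner framework:** The inner loop searches for an inequality $\langle p,\cdot\rangle\le s$ that is valid on $P$. It does so with a second ellipsoid, in the space of pairs $(p,s)$. Write $\hat v=(v,-1)\in\mathbb R^{n+1}$ and define
$$\mathcal K(V)=\{(p,s,\Sigma):\ \Sigma\succ0,\ \ \langle p,v\rangle+\|\hat v\|_\Sigma\le s\ \text{ for all }v\in V\},$$
$$\omega_M(\Sigma)=\frac12\left(\operatorname{tr}(W_M\Sigma)-n-\log\frac{\det\Sigma}{\theta^{n+2}\det M}\right),\qquad W_M=\begin{pmatrix}(\theta M)^{-1}&0\\0&0\end{pmatrix}.$$
For $w\in\{x,y\}$, let
$$q_w(p)=f(w)+\langle p,w\rangle-\tfrac12\|\nabla f(w)+p\|_{M^{-1}}^2,\qquad q=\min\{q_x,q_y\}.$$
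The inner subproblem is
$$\psi=\max_{(p,s,\Sigma)\in\mathcal K(V)}\ q(p)-s-\theta\,\omega_M(\Sigma).\tag{6}$$

Problems (5) and (6) are convex programs once $S$ and $\Sigma$ are parametrized by their square roots. They involve only stored data and $X$. We assume that they are solved exactly, and we count only oracle calls.

---

**Algorithm 1:** $\mathrm{Stage}(x_0,\Delta,N,T)$, in coordinates with $x_0=0$

Set $x=0$, $U=f(0)$, $V=\{0\}$, and $M=\sigma I$, with no cuts. Repeat:

1. Obtain $z$ from (5). If (5) is infeasible, **return** $x$.
2. Set $y=(1-\frac1N)x+\frac1Nz$ and run procedure Inner.
3. If Inner gives a vector $G$, append the cut $(G,z)$. *(cut step)*
4. If Inner gives a candidate $x^+$, let $h$ be whichever of $h(x,x^+)$ and $h(y,x^+)$ has the larger $M^{-1}$-norm.
   - If $\|h\|_{M^{-1}}\le1$, set $x\leftarrow x^+$ and $U\leftarrow U-\delta$. *(descent step)*
   - Otherwise, set $M\leftarrow M+hh^\top/\|h\|_{M^{-1}}^2$. *(metric step)*
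5. After $5N$ cut steps or $5N$ descent steps, **return** $x$. After $N$ metric steps, **return** failure.

**procedure** Inner. Repeat:

1. Solve (6), obtaining $\psi$, a maximizer $(p,s,\Sigma)$, and Lagrange multipliers $(\pi_v)_{v\in V}$.
2. If $\psi\le U-\delta$, **return** the candidate $x^+=\sum_{v\in V}\pi_vv$.
3. Call the LMO for $v\in\arg\max_{u\in P}\langle p,u\rangle$.
4. If $\langle p,v\rangle\le s$, **return** $G=\nabla f(y)+p$. Otherwise, add $v$ to $V$.

---

**Algorithm 2:** SpCGS

**Input:** $w\in P$, $D$, $\epsilon>0$, and $\kappa\in[1,2]$.

1. Replace $w$ by a point of $\arg\min_{v\in P}\langle\nabla f(w),v\rangle$. Then set $\Delta=\max_{v\in P}\langle\nabla f(w),w-v\rangle$ and $N=1$.
2. While $\Delta>\epsilon$, run $\mathrm{Stage}(w,\Delta,N,N^\kappa)$. If it fails, double $N$. Otherwise, replace $w$ by its output and halve $\Delta$.

**Output:** $w$.

---

Updating a curvature model only after a rejected step is an idea also used by Jiang and Mokhtari (2023).

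**Complexity of inner iterations:** The length of an inner loop depends on neither the dimension nor the conditioning of $M$. Appendix A.1 contains the proof.

**Theorem 1.** *Whenever Algorithm 1 solves (6), a maximizer and Lagrange multipliers exist, and the multipliers sum to one. Each run of Inner makes at most $\lceil28T/N\rceil$ LMO calls.*

## 3 Convergence Analysis for Convex Objective Functions

We begin with a one-step estimate. It shows that the level controls the objective value, and that every cut is deep while the level is well above $f^*$.

**Proposition 2.** *Throughout a stage, $x\in P$ and $f(x)\le U+\Delta/8$. At every cut step,*
$$\langle G,z-x^*\rangle\ \ge\ U-f^*-\frac\Delta4+\frac N2\|G\|_{M^{-1}}^2.\tag{7}$$

*Sketch of Proof.* Define the barrier
$$\beta(u)=\sup_{(p,s,\Sigma)\in\mathcal K(V)}\ \langle p,u\rangle-s-\theta\,\omega_M(\Sigma).\tag{8}$$
On $\operatorname{conv}V$ it takes values in $[-\Delta/8,0]$. Neither a new LMO answer nor a metric step increases it. This yields the invariant $f(x)+\beta(x)\le U$. At a cut step we have $\psi>U-\delta$, and comparing (6) with (8) gives (7). The full argument is in Appendix A.2. ∎

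We count cut steps by the growth of the optimal value of (5), and metric steps by the growth of $\det M$. This gives the following theorem, proved in Appendix A.3.

**Theorem 3.** *Suppose that $f(x_0)-f^*\le\Delta$, $T\ge N$, and $T\|x_0-x^*\|^2\le N^2D^2$. Then Algorithm 1 makes at most $17N$ FOO calls and $319T$ LMO calls. If it returns a point $x$, then $x\in P$ and $f(x)-f^*\le\Delta/2$. If it fails, then every curvature bound $H$ satisfies*
$$N<6\,d_H\!\left(\frac{\Delta T}{40D^2}\right).\tag{9}$$

The third hypothesis holds automatically when $T\le N^2$, as in Algorithm 2. Summing over the stages gives two corollaries, proved in Appendix A.4.

**Corollary 4.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$, and suppose that $f$ has a curvature bound with $\lambda_j(H)\le\lambda_j$ for all $j$. Let $0<\epsilon\le\lambda_1D^2$ and $\Lambda=\log(40\lambda_1D^2/\epsilon)$. Then SpCGS returns $w\in P$ with $f(w)-f^*\le\epsilon$. For every integer $d\ge0$, its numbers of FOO and LMO calls are, respectively,*
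$$O\left(d\Lambda^2+\Big(\frac{\lambda_{d+1}D^2}{\epsilon}\Big)^{1/\kappa}\right)\qquad\text{and}\qquad O\left(d^\kappa\Lambda^{1+\kappa}+\frac{\lambda_{d+1}D^2}{\epsilon}\right).$$

With $\kappa=2$ and $d=0$, these are the bounds of CGS, with no logarithmic loss. With $\kappa=1$, the $d$ largest eigenvalues enter both counts only through a logarithm.

**Corollary 5.** *Suppose that $f$ has a curvature bound with $\lambda_j(H)\le Lj^{-\alpha}$ for some $\alpha>0$, and let $K=LD^2/\epsilon\ge1$. Then SpCGS attains error $\epsilon$ with*
$$O\big(K^{1/(\alpha+\kappa)}\big)\ \text{FOO calls}\qquad\text{and}\qquad O\big(K^{\kappa/(\alpha+\kappa)}\big)\ \text{LMO calls},$$
*where the constants depend only on $\alpha$. If $\operatorname{tr}H\le\tau$, this applies with $\alpha=1$ and $L=\tau$.*

**Remark (On linear prediction).** The averaged logistic loss with $\|a_i\|\le1$ has $\operatorname{tr}H\le1/4$. The usual bound $L\le1/4$ is thus already a trace bound, a point stressed by Liu et al. (2023). With $\kappa=1$, SpCGS solves this problem over any compact convex set with $O(1+D/\sqrt\epsilon)$ calls to each oracle. The bound is independent of the dimension and of the sample size.

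## 4 Linear Rate for Strongly Convex Objective Functions

Suppose that we know $\mu>0$ such that
$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x\in P.\tag{10}$$
This holds if $f$ is $\mu$-strongly convex on $P$. We run Algorithm 2 with $N^\kappa$ replaced by $T=N^2\max\{1,\mu D^2/(2\Delta)\}$. Appendix A.5 proves the following.

**Theorem 6.** *Assume (3) and (10), let $0<\epsilon\le\lambda_1(H)D^2$, and put $\Lambda=\log(40\lambda_1(H)D^2/\epsilon)$. Let $N_\mu$ be the least real $N\ge1$ with $N\ge6d_H(\mu N^2/80)$. Then this variant attains error $\epsilon$ with $O(N_\mu\Lambda)$ FOO calls and $O(N_\mu^2(\Lambda+\mu D^2/\epsilon))$ LMO calls.*

*One always has $N_\mu=O(1+\sqrt{\lambda_1(H)/\mu})$. If $H=H_0+\mu I$ with $H_0\succeq0$ and $\operatorname{tr}H_0\le\tau$, then $N_\mu=O(1+(\tau/\mu)^{1/3})$.*

In the last case, with $\tau\ge\mu$, the leading LMO term is $\tau^{2/3}\mu^{1/3}D^2/\epsilon$. The corresponding term for restarted CGS and AdCGS is $LD^2/\epsilon$, where $L$ can be as large as $\tau+\mu$.

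## 5 Lower Bounds and the Optimal Trade-off

We now consider arbitrary deterministic methods. They may query either oracle anywhere, in any order, and compute without limit between queries. An infeasible output has error $+\infty$.

**Theorem 7.** *Let $N,T\ge1$ be integers, $k=\min\{N,T\}$, $L,D>0$, and $n\ge2N+5T+2$. For every deterministic method with at most $N$ FOO calls and $T$ LMO calls, there are instances of (1) with least-squares objectives, $\nabla^2f\preceq LI$, and diameter $D$, of each of the following two kinds:*

1. *$P$ is a ball, $\operatorname{rank}\nabla^2f=N+1$, and the error is at least $LD^2/(32(N+1)^2)$.*
2. *$P$ is a simplex, $\operatorname{rank}\nabla^2f=2k$, and the error is at least $LD^2/(16T)$.*

Part 1 is the classical chain construction (Nemirovski and Yudin, 1983; Nesterov, 2018). Part 2 modifies the simplex example of Jaggi (2013) and Lan (2013), whose Hessian has rank of order $T$. We group the vertices so that a whole group shares one curved direction. A method must then spend either one gradient or about $T/N$ LMO calls per group. Both parts are proved in Appendix A.6.

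For a class of instances, let $\mathcal E(N,T)$ be the infimum of the worst-case error over deterministic methods with these budgets. Each class below contains instances of all dimensions, with diameter at most $D$ and with a curvature bound $H$ on $\mathbb R^n$. The method may know the class, but it is not given $H$. Our main result is proved in Appendix A.7.

**Theorem 8.** *Let $N,T\ge1$ and $k=\min\{N,T\}$.*

1. *For the class $\lambda_j(H)\le\lambda_j$, with any nonincreasing nonnegative sequence $(\lambda_j)$,*
$$\mathcal E(N,T)\ge\frac R{144},\qquad\text{where }R=\lambda_{2k}D^2\left(\frac1{N^2}+\frac1T\right).$$
*Conversely, let $\epsilon\in(0,\lambda_1D^2]$ satisfy $\epsilon\ge R$. Then SpCGS with a suitable $\kappa$ attains error $\epsilon$ with $O(N\Lambda^2)$ FOO calls and $O(T\Lambda^3)$ LMO calls, where $\Lambda$ is as in Corollary 4.*

2. *For the class $\lambda_j(H)\le Lj^{-\alpha}$, with constants depending only on $\alpha>0$,*
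$$\mathcal E(N,T)=\Theta\left(LD^2\Big(\frac1{N^{2+\alpha}}+\frac1{N^\alpha T}+\frac1{T^{1+\alpha}}\Big)\right).$$

3. *For the class $\operatorname{tr}H\le\tau$, with absolute constants,*
$$\mathcal E(N,T)=\Theta\left(\tau D^2\Big(\frac1{N^3}+\frac1{NT}+\frac1{T^2}\Big)\right).$$

The middle term in parts 2 and 3 has no counterpart in (2). It dominates throughout the range $N\le T\le N^2$, and it cannot be seen by studying either oracle alone. In the trace class, a method with the optimal $O(K^{1/3})$ gradients must make $\Omega(K^{2/3})$ LMO calls, although $O(K^{1/2})$ calls suffice when more gradients are allowed.

## 6 Conclusion

We characterized the joint gradient and LMO complexity of smooth convex minimization in terms of the spectrum of an unknown curvature bound. Spectral decay accelerates both oracle rates on every compact convex set. It also creates a necessary trade-off between them, and SpCGS attains every point of that trade-off.

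**Limitations and future work:** Our results concern oracle complexity, and we report no experiments. The subproblems (5) and (6) are far more expensive than a CG step, so cheaper inexact versions are needed for practical use. The extrapolated query $y$ can lie outside $P$. The lower bounds are proved for deterministic methods only. For general spectra, logarithmic factors still separate the upper and lower bounds.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

We need three lemmas. The first extends the volume reduction inequality of Tarasov et al. (1988) to regularized ellipsoids. We apply it to both (5) and (6).

**Lemma A.1.** *Let $W\succeq0$, and let $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be such that $\varphi-\frac12\|\cdot\|_W^2$ is convex. For $\Sigma\succ0$, put*
$$\Phi(\xi,\Sigma)=\varphi(\xi)+\tfrac12\operatorname{tr}(W\Sigma)-\tfrac12\log\det\Sigma.$$
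*Suppose that $(\xi,\Sigma)$ minimizes $\Phi$, with finite value, subject to the constraints $\langle a_i,\xi\rangle+\|a_i\|_\Sigma\le b_i$. Suppose that $(\xi',\Sigma')$ satisfies the same constraints, and that $\langle a,\xi'\rangle+\|a\|_{\Sigma'}\le\langle a,\xi\rangle$ for some $a\ne0$. Then*
$$\Phi(\xi',\Sigma')\ge\Phi(\xi,\Sigma)+\tfrac1{11}.$$

*Proof.* An invertible linear change of variables preserves the hypotheses and shifts $\Phi$ by a constant. We may therefore assume that $\Sigma'=I$ and $\Sigma=B^2$, where $B=\operatorname{diag}(t_j)$ and $t_1\ge\dots\ge t_m>0$. Let $e=\xi-\xi'$. Since $\langle a,e\rangle\ge\|a\|$, we have $\|e\|\ge1$. Define
$$c_j=\frac{1+6t_j+t_j^2}8,\qquad\bar\xi=\frac{\xi+\xi'}2,\qquad\bar\Sigma=\operatorname{diag}(c_j)+\frac{ee^\top}8.$$

We first check that $(\bar\xi,\bar\Sigma)$ is feasible. Fix $i$, and let $r=b_i-\langle a_i,\xi\rangle\ge\|Ba_i\|$ and $r'=b_i-\langle a_i,\xi'\rangle\ge\|a_i\|$. Then $rr'\ge a_i^\top Ba_i$ and $(r-r')^2=\langle a_i,e\rangle^2$. Hence
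$$\Big(\frac{r+r'}2\Big)^2=\frac{r^2+6rr'+r'^2}8+\frac{(r-r')^2}8\ge a_i^\top\bar\Sigma a_i,$$
which is the $i$-th constraint.

Next, $t_j\le c_j\le(1+t_j^2)/2$. The upper bound gives
$$\operatorname{tr}(W\bar\Sigma)\le\tfrac12\operatorname{tr}(W\Sigma)+\tfrac12\operatorname{tr}(W\Sigma')+\tfrac18\|e\|_W^2.$$
The last term is absorbed by the inequality $\varphi(\bar\xi)\le\frac12\varphi(\xi)+\frac12\varphi(\xi')-\frac18\|e\|_W^2$. The lower bound on $c_j$, together with $c_1=\max_jc_j$ and $\|e\|\ge1$, gives
$$\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}=\Big(\prod_j\frac{c_j}{t_j}\Big)\Big(1+\sum_j\frac{e_j^2}{8c_j}\Big)\ge\frac{c_1+1/8}{t_1}=\frac{2+6t_1+t_1^2}{8t_1}\ge\frac{3+\sqrt2}4.$$
By the optimality of $(\xi,\Sigma)$,
$$\Phi(\xi,\Sigma)\le\Phi(\bar\xi,\bar\Sigma)\le\tfrac12\Phi(\xi,\Sigma)+\tfrac12\Phi(\xi',\Sigma')-\tfrac12\log\tfrac{3+\sqrt2}4.$$
The claim follows because $\log\frac{3+\sqrt2}4>0.098>\frac1{11}$. ∎

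The function $\beta$ in (8) is a regularized ellipsoidal analogue of the universal barrier of Nesterov and Nemirovskii (1994). The trace term keeps it bounded on $\operatorname{conv}V$, even when this set has empty interior.

Each metric step adds to $M$ a matrix $gg^\top$ with $\|g\|_{M^{-1}}=1$, and so doubles $\det M$. Throughout a stage we therefore have
$$0\in V\subset P,\qquad M\succeq\sigma I,\qquad\det(M/\sigma)\le2^N.\tag{11}$$

**Lemma A.2.** *Assume (11), and let $u\in\operatorname{conv}V$.*

1. *For $(p,s,\Sigma)\in\mathcal K(V)$, the slack $r=s-\langle p,u\rangle$ is positive, and $\theta\omega_M(\Sigma)\ge-r/2$.*
2. *We have $-\Delta/8\le\beta(u)\le0$.*
3. *The value $\beta(u)$ does not increase when $V$ is enlarged, or when $M$ is replaced by $M'=M+gg^\top$ with $\|g\|_{M^{-1}}=1$.*

*Proof.* (1) The constraint defining $\mathcal K(V)$ is convex in $v$, so $r\ge\|\hat u\|_\Sigma>0$. Let $\Sigma_0$ be the leading $n\times n$ block of $\Sigma$. Its Schur complement is $\gamma^2=\det\Sigma/\det\Sigma_0=\min_{w\in\mathbb R^n}\|\hat w\|_\Sigma^2$, where $\gamma>0$. In particular $\gamma\le r$. We can write
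$$\omega_M(\Sigma)=A-\log\frac\gamma\theta,\qquad A=\tfrac12\Big(\operatorname{tr}\big((\theta M)^{-1}\Sigma_0\big)-n-\log\det\big((\theta M)^{-1}\Sigma_0\big)\Big)\ge0.\tag{12}$$
The claim now follows from $\log t\le t/2$.

(2) By part 1, every term in the supremum (8) is at most $-r/2<0$. For the lower bound, take
$$p=0,\qquad s=D\sqrt{\theta\sigma}+\theta,\qquad\Sigma=\operatorname{diag}(\theta\sigma I,\theta^2).$$
This triple lies in $\mathcal K(V)$ because $\|v\|\le D$ on $V$. By (11), $\omega_M(\Sigma)\le\frac N2\log2$. Using (4) and $T\ge N\ge1$, we get
$$-\beta(u)\le\frac\Delta{20}+\theta\Big(1+\frac N2\log2\Big)\le\frac{2.35\,\Delta}{20}\le\frac\Delta8.$$

(3) Enlarging $V$ shrinks $\mathcal K(V)$, which proves the first claim. For the second, let $b=(M^{-1}g/\sqrt{2\theta},\,0)$. The Sherman–Morrison formula gives $W_M=W_{M'}+bb^\top$. Since $\|g\|_{M^{-1}}=1$, we also have $W_M\succeq2bb^\top$, and hence $W_{M'}\succeq bb^\top$.

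Given $(p,s,\Sigma)\in\mathcal K(V)$, put
$$t=b^\top\Sigma b,\qquad\tilde\Sigma=(\Sigma^{-1}+bb^\top)^{-1}=\Sigma-\frac{\Sigma bb^\top\Sigma}{1+t}.$$
Then $0\prec\tilde\Sigma\preceq\Sigma$, so $(p,s,\tilde\Sigma)\in\mathcal K(V)$. Moreover, $\det\tilde\Sigma=\det\Sigma/(1+t)$ and
$$\operatorname{tr}(W_M\tilde\Sigma)=\operatorname{tr}(W_{M'}\Sigma)-\frac{\|\Sigma b\|_{W_{M'}}^2}{1+t}+\frac t{1+t}\le\operatorname{tr}(W_{M'}\Sigma)+\frac{t-t^2}{1+t}.$$
Since $\det M'=2\det M$, it follows that
$$2\omega_M(\tilde\Sigma)-2\omega_{M'}(\Sigma)\le\frac{t-t^2}{1+t}+\log\frac{1+t}2\le\frac{t-t^2}{1+t}+\frac{t-1}2=-\frac{(1-t)^2}{2(1+t)}\le0.$$
Thus every term in (8) for $M'$ is at most some term in (8) for $M$. ∎

**Lemma A.3.** *Assume (11) and $x\in\operatorname{conv}V$. Then (6) has a maximizer $(p,s,\Sigma)$ and Lagrange multipliers $\pi_v\ge0$, and these sum to one. With $x^+=\sum_v\pi_vv$, the following hold.*

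1. *We have $\psi\le f(x)+\beta(x)$ and $\theta\omega_M(\Sigma)\ge-\Delta/8$.*
2. *If $\|h(w,x^+)\|_{M^{-1}}\le1$ for both $w=x$ and $w=y$, then $f(x^+)+\beta(x^+)\le\psi$.*
3. *Adding to $V$ a point $v\in P$ with $\langle p,v\rangle>s$ lowers $\psi$ by at least $\theta/11$.*

*Proof.* For a feasible triple, let $r=s-\langle p,x\rangle$. By (12), the objective of (6) is at most
$$f(x)-\tfrac12\|\nabla f(x)+p\|_{M^{-1}}^2-\theta A-r+\theta\log(\gamma/\theta),$$
and $\theta\log(\gamma/\theta)\le r/2$. On any superlevel set, therefore, $p$, $r$, and $A$ are bounded, and $\gamma$ is bounded away from zero. The bound on $A$ confines $\Sigma_0$ to a compact set of positive definite matrices. Together with $\|\hat x\|_\Sigma\le r$, this bounds $\Sigma$. Also, $\det\Sigma=\gamma^2\det\Sigma_0$ is bounded away from zero. So the superlevel sets are compact, and a maximizer exists.

In the variables $(p,s,\Sigma^{1/2})$, the program is convex, and Slater's condition holds for large $s$. Hence multipliers exist, complementary slackness holds, and the maximizer also maximizes the Lagrangian
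$$\Big[q(p)-\langle p,x^+\rangle\Big]+s\Big[\sum_v\pi_v-1\Big]-\Big[\theta\omega_M(\Sigma)+\sum_v\pi_v\|\hat v\|_\Sigma\Big].$$
Thus $\sum_v\pi_v=1$, the vector $p$ maximizes the first bracket, and $\Sigma$ minimizes the last.

For any $(p',s',\Sigma')\in\mathcal K(V)$, averaging the constraints with the weights $\pi_v$ gives
$$\langle p',x^+\rangle-s'-\theta\omega_M(\Sigma')\le-\theta\omega_M(\Sigma')-\sum_v\pi_v\|\hat v\|_{\Sigma'}.$$
The right side is largest at $\Sigma'=\Sigma$. By complementary slackness, equality holds at $(p,s,\Sigma)$. Therefore
$$\beta(x^+)=\langle p,x^+\rangle-s-\theta\omega_M(\Sigma),\qquad\psi=\beta(x^+)+\max_{p'}\big\{q(p')-\langle p',x^+\rangle\big\}.\tag{13}$$

(1) The first claim follows from $q(p)\le f(x)+\langle p,x\rangle$. For the second, let $r^+=s-\langle p,x^+\rangle$. By (13) and Lemma A.2,
$$-\Delta/8\le\beta(x^+)=-r^+-\theta\omega_M(\Sigma)\le-r^+/2\le\theta\omega_M(\Sigma).$$

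(2) Let $p'=-\nabla f(x^+)$. For $w\in\{x,y\}$,
$$q_w(p')-\langle p',x^+\rangle=f(x^+)+D_f(w,x^+)\big(1-\|h(w,x^+)\|_{M^{-1}}^2\big)\ge f(x^+).$$
Substituting this $p'$ into (13) proves the claim.

(3) Apply Lemma A.1 with $\xi=(p,s)$, $W=W_M$, and $\varphi(p,s)=(s-q(p))/\theta$. The function $\varphi-\frac12\|\cdot\|_W^2$ is a maximum of two affine functions. The objective of (6) is $-\theta\Phi$ plus a constant. The maximizer $(\xi',\Sigma')$ for $V\cup\{v\}$ satisfies
$$\langle\hat v,\xi'\rangle+\|\hat v\|_{\Sigma'}\le0<\langle\hat v,\xi\rangle,$$
so the lemma applies with $a=\hat v\neq0$. ∎

*Proof of Theorem 1.* We claim that, throughout a stage,
$$x\in\operatorname{conv}V\qquad\text{and}\qquad f(x)+\beta(x)\le U.\tag{14}$$
This holds initially by Lemma A.2(2). Additions to $V$ and metric steps preserve it by Lemma A.2(3). At a descent step, Lemma A.3(2) gives $f(x^+)+\beta(x^+)\le\psi\le U-\delta$. This proves (14), so Lemma A.3 applies whenever (6) is solved.

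Each run of Inner starts with $\psi\le U$, by Lemma A.3(1). Its $t$-th LMO call takes place only if $\psi>U-\delta$ after $t-1$ additions to $V$. By Lemma A.3(3), this requires $t-1<11\delta/\theta=27.5\,T/N$. ∎

### A.2 Proof of Proposition 2

The first assertion follows from (14) and Lemma A.2(2).

Consider a cut step, and let $(p,s,\Sigma)$ be the last maximizer of (6). Then $\psi>U-\delta$ and $\langle p,x^*\rangle\le s$. Write $\omega=\omega_M(\Sigma)$. By (14) and (8),
$$q_y(p)-s-\theta\omega\ \ge\ \psi\ >\ U-\delta\ \ge\ f(x)+\langle p,x\rangle-s-\theta\omega-\delta.\tag{15}$$
Compare the two ends of (15), and use $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle$. This gives
$$\langle G,y-x\rangle\ge\tfrac12\|G\|_{M^{-1}}^2-\delta.\tag{16}$$
We also have
$$\begin{aligned}\langle G,y-x^*\rangle&\overset{(a)}\ge f(y)-f^*+\langle p,y\rangle-s\\&=q_y(p)-s-f^*+\tfrac12\|G\|_{M^{-1}}^2\\&\overset{(b)}\ge U-\delta-\tfrac\Delta8-f^*+\tfrac12\|G\|_{M^{-1}}^2,\end{aligned}\tag{17}$$
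where (a) uses convexity and $\langle p,x^*\rangle\le s$, and (b) uses (15) and Lemma A.3(1).

Finally, $z-y=(N-1)(y-x)$. Adding $N-1$ times (16) to (17) and using $N\delta=\Delta/8$ yields (7). ∎

### A.3 Proof of Theorem 3

The objective of (5) has compact sublevel sets, so a minimizer exists whenever (5) is feasible.

*Oracle counts.* A stage has at most $5N$ cut steps, $5N$ descent steps, and $N$ metric steps. At most one of these limits is reached. After the query at $x_0$, a cut step costs one FOO call and every other step costs two. The total is at most $17N$. By Theorem 1, the number of LMO calls is at most $11N\lceil28T/N\rceil\le319T$.

*Accuracy.* Suppose that the stage returns $x$ with $f(x)-f^*>\Delta/2$. By Proposition 2, the final level satisfies $U>f^*+3\Delta/8$. Since $U$ never increases, this holds throughout the stage. After $5N$ descent steps we would have $U=f(x_0)-5\Delta/8\le f^*+3\Delta/8$. So the stage ended either after $5N$ cuts or because (5) was infeasible.

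Let $\bar M$ be the final metric. It dominates every earlier one. By (7) and the AM–GM inequality, every cut satisfies
$$\langle G_i,z_i-x^*\rangle\ge\frac\Delta8+\frac N2\|G_i\|_{\bar M^{-1}}^2\ge\frac{\sqrt{N\Delta}}2\,\|G_i\|_{\bar M^{-1}}.$$
Hence every $G_i$ is nonzero, and the pair
$$z=x^*,\qquad S=\tfrac{N\Delta}4\bar M^{-1}=\rho^2\sigma\bar M^{-1}$$
satisfies all constraints of (5). So (5) remains feasible, and there were $5N$ cuts.

Without cuts, the minimizer of (5) is $(0,\rho^2I)$. By (11), the value of the pair above exceeds this initial value by at most
$$\frac{\|x^*\|^2}{2\rho^2}+\frac12\log\det\frac{\bar M}\sigma\le\frac{T\|x^*\|^2}{10ND^2}+\frac N2\log2\le0.447N.$$
On the other hand, Lemma A.1 applies to (5) with $W=I/\rho^2$ and with $\varphi$ equal to $\|z\|^2/(2\rho^2)$ plus the indicator function of $X$. Each cut therefore raises the optimal value by at least $1/11$. The total increase is at least $5N/11>0.454N$, a contradiction.

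*Failure.* We use a log-determinant argument of the kind familiar from online learning (Cesa-Bianchi et al., 2005). After $N$ metric steps,
$$M=\sigma I+\sum_{i=1}^Ng_ig_i^\top,\qquad\det(M/\sigma)=2^N.$$
Each $g_i$ is a vector $h(\cdot,\cdot)$ divided by a number larger than one, so $g_ig_i^\top\preceq H$.

Obtain $\bar H$ from $H$ by raising every eigenvalue below $\sigma/2$ to $\sigma/2$. Then $\sigma I\preceq2\bar H$, $\|g_i\|_{\bar H^{-1}}\le1$, and $\log\det(2\bar H/\sigma)=d_H(\sigma/2)$. Since $\log\det(I+C)\le\operatorname{tr}C$ for $C\succeq0$,
$$N\log2\le\log\det\frac{2\bar H+\sum_ig_ig_i^\top}\sigma\le d_H(\sigma/2)+\frac N2.$$
As $\log2-\frac12>\frac16$ and $\sigma/2=\Delta T/(40D^2)$, this proves (9). ∎

### A.4 Proofs of Corollaries 4 and 5

Condition (3) gives $\|\nabla f(x)-\nabla f(y)\|^2\le2\lambda_1(H)D_f(x,y)$. Adding the same inequality with $x$ and $y$ exchanged shows that $\nabla f$ is $\lambda_1(H)$-Lipschitz on $X$.

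Let $w$ be the input of Algorithm 2 and $w'$ its replacement in line 1. For every $v\in P$,
$$\langle\nabla f(w'),w'-v\rangle\le\langle\nabla f(w')-\nabla f(w),w'-v\rangle\le\lambda_1(H)D^2.$$
So the initial $\Delta$ is at most $\lambda_1(H)D^2$. By convexity, it bounds the error of $w'$. Theorem 3 then shows that $\Delta$ always bounds the error of the current point.

Let $N_\kappa(\Delta)$ be the least real $N\ge1$ with
$$N\ge6\,d_H\big(\Delta N^\kappa/(40D^2)\big).\tag{18}$$
All larger $N$ also satisfy (18), and $N_\kappa$ is nonincreasing in $\Delta$. By (9), a stage can fail only if $N<N_\kappa(\Delta)$.

The stages run with a given $\Delta$ therefore use distinct powers of two below $2N_\kappa(\Delta)$. These sum to at most $4N_\kappa(\Delta)$. The values of $\Delta$ used, in reverse order, exceed $\epsilon,2\epsilon,4\epsilon,\dots$. Apart from two initial calls to each oracle, the FOO and LMO counts are thus
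$$O\Big(\sum_iN_\kappa(2^i\epsilon)\Big)\qquad\text{and}\qquad O\Big(\sum_iN_\kappa(2^i\epsilon)^\kappa\Big),\tag{19}$$
where the sums run over $i\ge0$ with $2^i\epsilon<\lambda_1(H)D^2$.

*Corollary 4.* If $t\ge\max\{\lambda_{d+1},\epsilon/(40D^2)\}$, then $d_H(t)\le d\Lambda$. For $\Delta\ge\epsilon$, this gives
$$N_\kappa(\Delta)\le\max\big\{1,\ 6d\Lambda,\ (40\lambda_{d+1}D^2/\Delta)^{1/\kappa}\big\}.$$
The sums in (19) have $O(\Lambda)$ terms, and the last entry of the maximum contributes geometric series. This proves the stated bounds up to an additive $O(\Lambda)$. That term is absorbed by the first summand if $d\ge1$, and by the second if $d=0$.

*Corollary 5.* Put $m=(L/t)^{1/\alpha}$. Then
$$d_H(t)\le\alpha\sum_{1\le j\le m}\log\frac mj\le\alpha\int_0^m\log\frac mu\,du=\alpha m.$$
So (18) holds as soon as $N^{\alpha+\kappa}\ge40(6\alpha)^\alpha LD^2/\Delta$. For $\Delta\le LD^2$, it follows that $N_\kappa(\Delta)=O\big((LD^2/\Delta)^{1/(\alpha+\kappa)}\big)$. Both sums in (19) are then bounded by geometric series with ratio at most $2^{-1/(\alpha+2)}$. Finally, $\operatorname{tr}H\le\tau$ implies $\lambda_j(H)\le\tau/j$. ∎

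### A.5 Proof of Theorem 6

By (10), a point $w$ with error at most $\Delta$ satisfies $\|w-x^*\|^2\le\min\{D^2,2\Delta/\mu\}$. Hence $T\|w-x^*\|^2\le N^2D^2$, and Theorem 3 applies to every stage by induction.

Since $\Delta T/(40D^2)\ge\mu N^2/80$, a stage can fail only if $N<N_\mu$. Thus $N<2N_\mu$ at all times. The failed stages use distinct powers of two and have $\Delta>\epsilon$. Together they cost $O(N_\mu)$ FOO calls and $O(N_\mu^2(1+\mu D^2/\epsilon))$ LMO calls.

There are $O(\Lambda)$ successful stages. Each costs $O(N_\mu)$ FOO calls and $O(N_\mu^2(1+\mu D^2/\Delta))$ LMO calls. Summing over the geometrically decreasing values of $\Delta$ gives the stated counts.

The general bound on $N_\mu$ follows from $d_H(t)=0$ for $t\ge\lambda_1(H)$. If $H=H_0+\mu I$ and $t\ge\mu$, then $\log u\le u-1$ gives $d_H(t)\le\tau/t$. Therefore $N_\mu\le\max\{9,(480\tau/\mu)^{1/3}\}$. ∎

### A.6 Proof of Theorem 7

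Both instances are built from orthonormal vectors $w_1,w_2,\dots$, chosen while the method runs. To *fix* a vector means to choose it orthogonal to the earlier $w_i$ and to all queries so far, including the current one. When the method stops, we fix the remaining vectors, and make them orthogonal to its output $\bar x$ as well. The assumption on $n$ leaves room for all these choices.

*Part 1.* Let $P$ be the ball of radius $D/2$ around the starting point $0$, with any fixed LMO. Put $b=D/(2\sqrt{N+1})$ and
$$f(x)=\frac L8\Big[(b-\langle w_1,x\rangle)^2+\sum_{i=1}^N\langle w_i-w_{i+1},x\rangle^2\Big].$$
The Hessian has rank $N+1$ and norm at most $L$. The value $f^*=0$ is attained at $b\sum_iw_i\in P$.

At the $i$-th FOO query, fix $w_i$. The query is orthogonal to $w_i,\dots,w_{N+1}$, so the answer depends only on $w_1,\dots,w_i$. At the end, $\langle w_{N+1},\bar x\rangle=0$. The $N+1$ quantities squared in $f(\bar x)$ then sum to $b$. By the Cauchy–Schwarz inequality,
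$$f(\bar x)\ge\frac{Lb^2}{8(N+1)}=\frac{LD^2}{32(N+1)^2}.$$

*Part 2.* By scaling, we may assume $D=\sqrt2$. Let $m=\lceil T/k\rceil$ and $Q=2km$, so that $Q\le4T$. Split $\{1,\dots,Q\}$ into consecutive groups $I_1,\dots,I_{2k}$ of size $m$. Define
$$P=\operatorname{conv}\{w_1,\dots,w_{Q+1}\},\qquad u_j=\frac1{\sqrt m}\sum_{i\in I_j}w_i,\qquad f(x)=\frac L2\sum_{j=1}^{2k}\langle u_j,x\rangle^2.$$
The Hessian is $L$ times an orthogonal projector of rank $2k$, and $f^*=f(w_{Q+1})=0$. The starting point is $w_1$. The LMO returns the minimizing vertex of smallest index. Queries are answered as follows.

- At an LMO query $c$, fix one more vector, and return the first minimizer among the fixed vectors. The new vector and all later ones have inner product zero with $c$. So this is also the first minimizer in the final list.
- At an FOO query $x$, fix as few vectors as are needed to make their number a multiple of $m$. All later groups are orthogonal to $x$. So the completed groups determine $f(x)$ and $\nabla f(x)$.

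An FOO query fixes at most $m-1$ vectors, and $m=1$ if $k<N$. Hence the number of vectors fixed before the method stops is at most
$$1+T+k(m-1)\le2km=Q.$$
In particular, $w_{Q+1}$ is fixed afterwards and is orthogonal to $\bar x$.

If $\bar x\notin P$, the error is infinite. Otherwise, $\bar x$ is a convex combination of $w_1,\dots,w_Q$, so $\sum_j\langle u_j,\bar x\rangle=1/\sqrt m$. By the Cauchy–Schwarz inequality,
$$f(\bar x)\ge\frac L{4km}\ge\frac L{8T}=\frac{LD^2}{16T}.\qquad∎$$

### A.7 Proof of Theorem 8

*Lower bounds.* Apply the two parts of Theorem 7 with $L=\lambda_{N+1}$ and $L=\lambda_{2k}$, respectively. If one of these numbers is zero, the corresponding bound is trivial. We obtain
$$\mathcal E(N,T)\ge\max\left\{\frac{\lambda_{N+1}D^2}{128N^2},\ \frac{\lambda_{2k}D^2}{16T}\right\}.\tag{20}$$
If $k=N$, then $\lambda_{N+1}\ge\lambda_{2k}$, and the right side is at least $R/144$. If $k=T$, then $N^{-2}\le T^{-1}$, and it is at least $R/32$. This proves the lower bound in part 1.

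For part 2, substitute $\lambda_j=Lj^{-\alpha}$ into (20), and use $k^{-\alpha}\ge\frac12(N^{-\alpha}+T^{-\alpha})$. For part 3, apply Theorem 7 with $L=\tau/(N+1)$ and $L=\tau/(2k)$. Both instances have trace at most $\tau$, so
$$\mathcal E(N,T)\ge\frac{\tau D^2}{32}\max\left\{\frac1{(N+1)^3},\ \frac1{kT}\right\}.$$

*Upper bound in part 1.* Let $T'=\min\{T,N^2\}$, which lies in $[k,k^2]$. Choose $\kappa\in[1,2]$ with $k^\kappa=T'$. The assumption $\epsilon\ge R$ gives $\lambda_{2k}D^2/\epsilon\le T'$. Corollary 4 with $d=2k-1$ then bounds the two counts by $O(k\Lambda^2)$ and $O(T'\Lambda^3)$.

*Upper bounds in parts 2 and 3.* Let $C\ge1$ bound both implicit constants in Corollary 5.

If $k<2C$, output the first LMO answer of Algorithm 2. This uses one call to each oracle. By Appendix A.4 its error is at most $LD^2$, which is within a constant factor of the claimed bound.

Otherwise, put $N'=k/C\ge2$ and $T'=\min\{T/C,(N')^2\}$. Choose $\kappa\in[1,2]$ with $(N')^\kappa=T'$, and run SpCGS with
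$$\epsilon=\frac{LD^2}{(N')^{\alpha+\kappa}}=\frac{LD^2}{(N')^\alpha T'}.$$
By Corollary 5, it makes at most $CN'\le N$ FOO calls and $CT'\le T$ LMO calls. Moreover,
$$\epsilon=O\left(\frac{LD^2}{k^\alpha}\Big(\frac1{k^2}+\frac1T\Big)\right)=O\left(LD^2\Big(\frac1{N^{2+\alpha}}+\frac1{N^\alpha T}+\frac1{T^{1+\alpha}}\Big)\right).$$
This proves part 2. The trace class is contained in the class with $\alpha=1$ and $L=\tau$, which proves part 3. ∎
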